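# The effective subsampling size of aggregated Nyström approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriukova, Pereverzyev Jr and Tkachenko proposed to combine several Nyström approximants linearly, with the best linear combination as the benchmark. We prove lower bounds for this benchmark. They hold for every kernel with eigenvalues of order $i^{-2\beta}$, $\beta>1/2$, whose eigenfunctions obey a mean square bound; Sobolev kernels are examples. The subsamples are independent and uniform, their number is smaller than their sizes by a polylogarithmic factor, and the regularization parameters lie in $[1/n,1]$, where $n$ is the sample size.

For a common size $m\le n^{1/(2\beta)}$ and a common regularization parameter, aggregation reduces the worst-case approximation error by at most a polylogarithmic factor, and by at most a constant for Sobolev kernels. For unequal sizes and parameters and Hölder smoothness $0<s\le1/2$, let $M\le n^{1/(2\beta)}$ be the $\ell_p$-norm of the sizes, where $p=2+2\beta(2s+1)$. Up to logarithms, the best combination then approximates no better than one subsample of size $M$. An explicit kernel shows that this exponent is sharp. For coefficients fixed in advance we also find the sharp exponent when each subsample may be reused with several regularization parameters.

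**Keywords:** Nyström subsampling, aggregation, linear functional strategy, source condition, lower bounds, computational complexity

## 1. Introduction

Kernel ridge regression (KRR) estimates a function $f^\dagger$ from a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ by minimizing
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\alpha\|f\|_K^2$$
over a reproducing kernel Hilbert space $\mathcal H_K$. The plain Nyström method draws a *subsample*, that is, a uniformly distributed subset $\nu\subset\{1,\dots,n\}$ of prescribed size, independent of $\mathbf z$. It then minimizes only over $\mathcal H_\nu=\operatorname{span}\{K_{x_i}:i\in\nu\}$, where $K_x=K(\cdot,x)$. The result is
$$f_\nu^\alpha=G_\nu^\alpha\Big(\frac1n\sum_{i=1}^n y_iK_{x_i}\Big),\qquad G_\nu^\alpha=P_\nu(P_\nu C_{\mathbf z}P_\nu+\alpha)^{-1}P_\nu .\tag{1}$$
Here $P_\nu$ is the orthogonal projector onto $\mathcal H_\nu$, and $C_{\mathbf z}=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. A direct computation of (1) takes of order $n|\nu|^2$ operations. Sizes $|\nu|$ that preserve the learning rates of KRR are given in [6, 10, 14].

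Since a suitable size is seldom known, Kriukova, Pereverzyev Jr and Tkachenko [6] compute $l$ approximants and seek coefficients that nearly attain
$$\min_{c\in\mathbb R^l}\Big\|f^\dagger-\sum_{j=1}^lc_jf_{\nu_j}^{\alpha_j}\Big\|_\rho ,\tag{2}$$
where $\|\cdot\|_\rho$ is the $L_2$-norm for the input distribution. The same strategy is used in [12]. In one experiment of [6], an aggregator of three approximants with 50 centres each is more accurate than the approximant built on the union of the three subsamples.

This raises a question that the analysis of [6] leaves open: how many centres are $l$ subsamples of size $m$ worth? If the answer were $lm$, aggregation would divide the cost of the Nyström method by $l$. The aggregator lies in a space of dimension up to $lm$ and depends nonlinearly on the target, so a dimension count does not exclude this.

The closest earlier result known to us is due to Ruben, Tong, Chaudhry and Pehlevan [13]. Using deterministic equivalents under a Gaussian universality assumption, they show that equally weighted random feature ensembles do not beat one model of the same total size. In their setting averaging leaves the bias unchanged and divides the variance by $l$. This argument does not apply to (2), where the coefficients may be large, may have either sign, and may depend on the target and on all subsamples.

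Signed coefficients are known to help in related problems. They underlie Richardson extrapolation [1], and Liu and Schäfer [9] use them to cancel bias terms in ridge regression with sketches larger than the dimension. The ensemble and block Nyström methods [3, 7] combine kernel matrices before solving the regression problem, and our results do not concern them.

Under the assumptions of section 2, one approximant with $N$ centres has error of order $N^{-\sigma}$, $\sigma=\beta(2s+1)$, until the noise takes over. We therefore say that a method has *effective size* $N$ if this is the order of its worst-case error. For $l$ subsamples with sizes comparable to $m$ we obtain the following values, up to logarithms.

| Approximants | Coefficients | Largest effective size | Theorems |
|---|---|---|---|
| common size and common $\alpha$ | best possible | $m$ | 1, 2 |
| one freely chosen $\alpha_j$ per subsample | best possible | $m\,l^{1/(2\sigma+2)}$ | 3, 4(a) |
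| several values of $\alpha$ per subsample | fixed in advance | $m\,l^{1/(2\sigma)}$ | 5, 4(b) |

The first two rows require $\alpha_j\in[1/n,1]$ and $l$ smaller than $m$ by a polylogarithmic factor. All three limits hold for every kernel satisfying the assumptions. The last two are attained by one explicit kernel.

Section 2 treats equal subsamples, section 3 treats different sizes and parameters, and section 4 contains the example.

## 2. Approximation power, regularity and equal subsamples

Let $K$ be a bounded continuous kernel on the support $X$ of a distribution $\rho_X$ in a Euclidean space. We observe $y_i=f^\dagger(x_i)+\xi_i$. The pairs $(x_i,\xi_i)$ are independent and have a common law that does not depend on $f^\dagger$, with $x_i\sim\rho_X$, $\mathbb E(\xi_i|x_i)=0$ and $|\xi_i|\le D$. The case $\xi_i=0$ is allowed.

Let $C=\mathbb E\,K_x\otimes K_x$, so that $\langle f,g\rangle_\rho=\langle f,Cg\rangle_K$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$ and its $L_2$-orthonormal eigenfunctions by $e_i$, and put $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. We assume that for some $\beta>1/2$, $a\ge0$, $d_0>0$ and all $k\ge1$
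$$d_0^{-1}k^{-2\beta}\le\lambda_k\le d_0k^{-2\beta},\qquad \sup_{x\in X}\sum_{i\le k}e_i(x)^2\le d_0\,k\log^a(k+2).\tag{3}$$
By lemma 6 of [14], the approximation power $\|C^{1/2}(I-P_\nu)\|$ used in [6] is then of order $|\nu|^{-\beta}$ up to logarithms.

For example, let $\mathcal H_K$ be a Sobolev space of order $r>d_X/2$ on a bounded Lipschitz domain of dimension $d_X$, and let $\rho_X$ have a density bounded above and away from zero. Then (3) holds with $\beta=r/d_X$ and $a=0$. Its second part follows by applying the interpolation inequality $\|u\|_\infty\le d\|u\|_\rho^{1-1/(2\beta)}\|u\|_K^{1/(2\beta)}$ to $u\in E_k$. This covers Matérn kernels and the kernel $1+\min\{x,x'\}$ of the first experiment in [6].

The regularity of the target is described by the source set
$$W_\varphi=\{\varphi(C)v:\|v\|_K\le1\}=\Big\{f:\sum_i\frac{\langle f,e_i\rangle_\rho^2}{\Theta_{1/2}^2(\lambda_i)}\le1\Big\},\qquad\Theta_{1/2}(t)=\sqrt t\,\varphi(t).$$
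Here $\varphi$ is increasing, $\varphi(0)=0$ and $\varphi^2$ is concave. In the *Hölder case* $\varphi(t)=t^s$, $0<s\le1/2$, we put
$$\sigma=\beta(2s+1)\in(1/2,2\beta],\qquad N_*=n^{1/(2\sigma+1)}.$$

Throughout, $n$ is sufficiently large. A *small factor* $\kappa$ is a quantity $d^{-1}(\log n)^{-ab}$, where $d,b\ge1$. These constants and the threshold for $n$ depend only on $K,\rho_X,\varphi,D$ and the constants in (3). We write $A\lesssim B$ if $\kappa A\le B$ for some small factor. For $a=0$ this notation hides only constants. Where logarithms are immaterial we take $a\ge1$, which is no restriction in (3).

The known upper bound, specialized to (3), reads as follows.

**Theorem 1 ([14], proposition 2 of the arXiv version).** *Assume (3) with $a\ge1$ and the Hölder case. Let $f^\dagger\in W_\varphi$, $1\le N\le N_*$ and $\alpha=\lambda_{2N}$. There is a small factor $\kappa$ such that, if $\kappa|\nu|\ge N$, then $\|f^\dagger-f_\nu^\alpha\|_\rho\lesssim N^{-\sigma}$ with probability at least $1-n^{-9}$. In particular, this holds for full KRR.*

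The choice $N\asymp N_*$ gives, up to logarithms, the minimax rate for noisy data [2]. Our first result shows that repeating the subsampling does not compensate for a size below $N_*$.

**Theorem 2.** *Assume (3). There is a small factor $\kappa$ with the following property. Let $\nu_1,\dots,\nu_l$ be independent subsamples of size $m\le n^{1/(2\beta)}$, where $1\le l\le\kappa m/\log n$. Then there is a nonrandom $f^\dagger\in W_\varphi$ such that with probability at least $1-1/n$*
$$\inf_{\alpha\in[1/n,1]}\ \inf_{c\in\mathbb R^l}\Big\|f^\dagger-\sum_{j=1}^lc_jf_{\nu_j}^\alpha\Big\|_\rho\ge\kappa\,\Theta_{1/2}(\lambda_m).$$

In the Hölder case the right-hand side is of order $m^{-\sigma}$, without logarithmic loss when $a=0$. By contrast, one subsample of size $lm\le N_*$ gives $(lm)^{-\sigma}$ up to logarithms. Some restriction on $l$ is natural: for $m=1$, nonzero approximants span the whole Nyström space of the union.

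The proof shows that the approximants fluctuate in about $m$ directions, which are too many to be cancelled by $l$ coefficients. It uses two devices from random matrix theory. One is concentration under low-rank changes, as in [5]. The other is the combination of a small ball estimate with a net, as in [8].

We begin with some consequences of (3). Summation over dyadic blocks gives
$$\sup_x\sum_{i>k}\lambda_ie_i(x)^2\lesssim k\lambda_k,\qquad1\le k\le n.\tag{4}$$
Taking $k=\lceil n^{1/(2\beta)}\rceil$, we get $\|(C+1/n)^{-1/2}K_x\|_K^2\lesssim n^{1/(2\beta)}$.

Lemma 1 of [11] states that independent copies $Y_i$ of a Hilbert space vector with $\|Y\|^2\le L$ and $\|\mathbb EY\otimes Y\|\le1$ satisfy
$$\mathbb P\Big(\Big\|\frac1n\sum_iY_i\otimes Y_i-\mathbb EY\otimes Y\Big\|\ge t\Big)\le(2n)^2e^{-nt^2/(16L+8Lt)}.$$
Hence, with $\epsilon=(1-1/(2\beta))/4$ and with probability at least $1-n^{-3}$,
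$$\|(C+1/n)^{-1/2}(C_{\mathbf z}-C)(C+1/n)^{-1/2}\|\le n^{-\epsilon}.\tag{5}$$
For $\alpha\ge1/n$ this implies
$$\tfrac12(C+\alpha)\preceq C_{\mathbf z}+\alpha\preceq2(C+\alpha).\tag{6}$$

In lemmas 1–3 the inputs are fixed and satisfy (5), and all regularization parameters lie in $[1/n,1]$. Fix an integer $m\le2n^{1/(2\beta)}$, called the *scale*, and an integer $T$ with $7\le T\lesssim1$. Then $n\lambda_{Tm}\gtrsim1$. Consider the space
$$V=\{u\in E_{Tm}:\ Cu\text{ and }C_{\mathbf z}u\text{ are }K\text{-orthogonal to }E_m\}$$
with the inner product $\langle\cdot,\cdot\rangle_\rho$. It satisfies $(T-2)m\le\dim V\le Tm$ and $\dim(V\cap E_{5m})\ge3m$. Writing $\Pi_U$ for the $L_2$-projector onto a subspace $U$, we put
$$A_\nu^\alpha=\Pi_VG_\nu^\alpha C_{\mathbf z}|_V,\qquad \bar A_\nu^\alpha=\Pi_VG_\nu^\alpha C|_V,\qquad\eta=\eta_m(\alpha)=\frac{\lambda_m}{\lambda_m+\alpha}.$$
Schatten norms of operators on $V$ are denoted by $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_4$.

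**Lemma 1.** *For a subsample of any size,*
$$\operatorname{rank}A_\nu^\alpha\le|\nu|,\qquad\|A_\nu^\alpha\|\le4\eta,\qquad\|A_\nu^\alpha-\bar A_\nu^\alpha\|\lesssim n^{-\epsilon}\eta.$$
*Exchanging one element of $\nu$ changes $A_\nu^\alpha$ by an operator of rank at most two.*

*Proof.* Let $(w_k)$ be any basis of $\mathcal H_\nu$ that is orthonormal for $\langle(C_{\mathbf z}+\alpha)\cdot,\cdot\rangle_K$. Then
$$G_\nu^\alpha=\sum_kw_k\otimes w_k.\tag{7}$$
This proves the assertions on ranks. It also shows that $G_\nu^\alpha$ increases with $\nu$ and, with (6), that
$$0\preceq G_\nu^\alpha\preceq(C_{\mathbf z}+\alpha)^{-1}\preceq2(C+\alpha)^{-1}.$$

For $u\in V$ we have $\|(C+\alpha)^{-1/2}Cu\|_K^2\le\eta\|u\|_\rho^2$, so $\|\bar A_\nu^\alpha\|\le2\eta$. The vector $(C_{\mathbf z}-C)u$ is orthogonal to $E_m$, and $(t+1/n)/(t+\alpha)$ is nondecreasing in $t$. Therefore (5) gives
$$\|(C+\alpha)^{-1/2}(C_{\mathbf z}-C)u\|_K^2\le\frac{\lambda_m+1/n}{\lambda_m+\alpha}\,n^{-2\epsilon}\Big(1+\frac1{n\lambda_{Tm}}\Big)\|u\|_\rho^2\lesssim n^{-2\epsilon}\eta\|u\|_\rho^2.$$
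Since $\langle(A_\nu^\alpha-\bar A_\nu^\alpha)u,v\rangle_\rho=\langle G_\nu^\alpha(C_{\mathbf z}-C)u,Cv\rangle_K$, both norm bounds follow. □

**Lemma 2.** *There is a small factor $\kappa_0$, independent of $T$, such that the following holds when $\kappa_0m\ge1$. If $U\subset V\cap E_{5m}$ is a fixed subspace of dimension $m$ and $|\nu|\ge m$, then*
$$\mathbb E\operatorname{tr}(\Pi_UA_\nu^\alpha)\ge\kappa_0\eta m.\tag{8}$$
*If also $|\nu|\le2m$, and $\nu'$ is an independent copy of $\nu$, then*
$$\mathbb E\|A_\nu^\alpha-A_{\nu'}^\alpha\|_2^2\ge\kappa_0^2\eta^2m.\tag{9}$$

*Proof.* By lemma 1 it suffices to prove (8) for $\bar A_\nu^\alpha$. By monotonicity we may take $|\nu|=m$.

Let $\psi_1,\dots,\psi_m$ be an $L_2$-orthonormal basis of $CU\subset E_{5m}$. By (3), $\sum_i\psi_i(x)^2\le\omega m$ with $\omega\lesssim1$. By (5), the empirical Gram matrix $\Gamma_{\mathbf z}$ of this basis over all $n$ inputs has spectrum in $[1/2,2]$. Put $\Psi=(\psi_i(x_j))_{j\in\nu,\,i\le m}$ and $\Gamma=\Psi\Psi^\top/m$. Then $\mathbb E\operatorname{tr}\Gamma\ge m/2$. Separating diagonal and off-diagonal entries, we also find
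$$\mathbb E\operatorname{tr}\Gamma^2\le\omega^2m+\frac{m-1}{m}\,\frac n{n-1}\operatorname{tr}\Gamma_{\mathbf z}^2\le(\omega^2+4)m.$$

Let $r$ be the number of eigenvalues of $\Gamma$ that are at least $1/4$. Since $\operatorname{tr}\Gamma\le m/4+(r\operatorname{tr}\Gamma^2)^{1/2}$, the Cauchy–Schwarz inequality gives
$$\mathbb Er\ge3k,\qquad k=\Big\lfloor\frac m{48(\omega^2+4)}\Big\rfloor.$$
For sufficiently small $\kappa_0$ we have $k\ge1$ and $k\gtrsim m$.

For $b\in\mathbb R^\nu$ put $w_b=\sum_{j\in\nu}b_jK_{x_j}$. We restrict $b$ to the span of the $r$ leading eigenvectors of $\Gamma$. We further require that $w_b$ be orthogonal to $E_k$, and that $b$ be orthogonal to the $k$ leading eigenvectors of the matrix
$$\Big(\sum_{i>k}\lambda_ie_i(x_j)e_i(x_{j'})\Big)_{j,j'\in\nu}.$$
This leaves a space of dimension at least $r-2k$. On this space $\|w_b\|_K^2$ is the quadratic form of the displayed matrix, whose trace is $\lesssim mk\lambda_k$ by (4). Hence $\|w_b\|_K^2\lesssim m\lambda_k|b|^2$, and (6) gives
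$$\langle(C_{\mathbf z}+\alpha)w_b,w_b\rangle_K\le2(\lambda_k+\alpha)\|w_b\|_K^2\lesssim m\lambda_m(\lambda_m+\alpha)|b|^2.$$

On the other hand, $\langle w_b,u\rangle_\rho=\sum_jb_j(Cu)(x_j)$ and $\|Cu\|_\rho\ge\lambda_{5m}\|u\|_\rho$ for $u\in U$. Thus
$$\|\Pi_Uw_b\|_\rho^2\ge\lambda_{5m}^2|\Psi^\top b|^2\ge\tfrac14m\lambda_{5m}^2|b|^2\gtrsim\eta\,\langle(C_{\mathbf z}+\alpha)w_b,w_b\rangle_K.$$
In particular $b\mapsto w_b$ is injective on this space, so at least $r-2k$ of the basis vectors in (7) can be chosen among the $w_b$. It follows that
$$\operatorname{tr}(\Pi_U\bar A_\nu^\alpha)=\sum_i\|\Pi_Uw_i\|_\rho^2\gtrsim\eta(r-2k)_+.$$
Taking expectations proves (8).

For (9), condition on $\nu'$ and choose an $m$-dimensional $U\subset V\cap E_{5m}\cap\ker A_{\nu'}^\alpha$. Then $\sqrt m\,\|A_\nu^\alpha-A_{\nu'}^\alpha\|_2\ge\operatorname{tr}(\Pi_UA_\nu^\alpha)$. Now apply (8) and Jensen's inequality. □

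From now on $T=2+\lceil8/\kappa_0\rceil$ and $\kappa_0m\ge1$.

**Lemma 3.** *Let $\nu_j$ be independent subsamples and $A_j=A_{\nu_j}^{\alpha_j}$. Let the numbers $c_j$ and the operator $B_0$ be fixed. Suppose that $B$ and $\tau>0$ have one of the following forms.*

*(i) $B=B_0-\sum_{j\ge1}c_jA_j$, where $m\le|\nu_j|\le2m$, and $\tau^2=\sum_{j\ge1}c_j^2\eta_m(\alpha_j)^2$.*

*(ii) $B=c_0I-\sum_{j\ge1}c_jA_j$, where $|\nu_j|=m$ and $\alpha_j=\alpha$, and $\tau=|c_0|+\eta|\sum_{j\ge1}c_j|+\eta(\sum_{j\ge1}c_j^2)^{1/2}$.*

*(iii) $B=c_0I-B_0$, where $\|B_0\|_1\le4m|c_0|$, and $\tau=|c_0|$.*

*Let $g$ be a standard Gaussian vector in $V$, independent of the subsamples, and let $h\in V$ be any function of the subsamples. Then, for a small factor $\kappa$,*
$$\mathbb P\big(\|Bg+h\|_\rho\le\kappa\tau\sqrt m\big)\le2e^{-\kappa m}.$$

*Proof.* In terms of the singular values $s_i(B)$, define
$$\Phi(B)=\sum_i\min\{s_i(B)/\tau,1\}=\min_{B'}\big\{\operatorname{rank}B'+\|B-B'\|_1/\tau\big\}.$$
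The equality is the Eckart–Young–Mirsky theorem. It shows that $\Phi$ is subadditive and that $\Phi(B)\le\|B\|_1/\tau$. We first prove
$$\mathbb E\Phi(B)\gtrsim m.\tag{10}$$
In case (iii) this is immediate, because $\Phi(B)\ge\dim V-4m\ge m$.

For the other cases we use the inequality $t^2\le L\min\{t,1\}+t^4/L$, valid for $t\ge0$ and $L\ge1$. With a sufficiently large $L\lesssim1$ it shows that a random operator $Z$ has $\mathbb E\Phi(Z)\gtrsim m$ whenever
$$\mathbb E\|Z\|_2^2\gtrsim m\tau^2,\qquad\mathbb E\|Z\|_4^4\lesssim m\tau^4.\tag{11}$$
Moreover, let $Z$ be a sum of independent centred operators with norms at most $8|c_j|\eta_m(\alpha_j)$. Only terms with paired indices contribute to $\mathbb E\operatorname{tr}(Z^*Z)^2$, so
$$\mathbb E\|Z\|_4^4\le3Tm(8\tau)^4.\tag{12}$$

In case (i), let $Z$ be the difference of two independent copies of $B$. Then (9) and (12) give (11). Since $\mathbb E\Phi(Z)\le2\mathbb E\Phi(B)$, we obtain (10).

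In case (ii), put $\bar c=\sum_{j\ge1}c_j$ and $\delta=\|\mathbb EB\|_2/\sqrt m$. Take any $U$ as in lemma 2. By lemmas 1 and 2,
$$t_1:=\frac{\operatorname{tr}(\Pi_U\mathbb EA_1)}m\ge\kappa_0\eta,\qquad t_2:=\frac{\operatorname{tr}\mathbb EA_1}{\dim V},\qquad|t_2|\le\frac{4\eta}{T-2}\le\frac{\kappa_0\eta}2.$$
The numbers $c_0-\bar ct_1$ and $c_0-\bar ct_2$ are the normalized traces of $\mathbb EB$ on $U$ and $V$, so both have modulus at most $\delta$. Hence $\kappa_0\eta|\bar c|\le4\delta$ and $|c_0|\le3\delta$. Together with (9), this yields
$$\mathbb E\|B\|_2^2\ge m\delta^2+\tfrac12\kappa_0^2\eta^2m\sum_{j\ge1}c_j^2\gtrsim m\tau^2.$$
Also $\|\mathbb EB\|\le4\tau$, and (12) applies to $B-\mathbb EB$. Thus $B$ satisfies (11), and (10) is proved.

Next we reveal the elements of the subsamples one at a time. By lemma 1, one exchange in $\nu_j$ changes $\Phi(B)$ by at most $16|c_j|\eta_m(\alpha_j)/\tau$. The same number bounds the corresponding martingale differences. Indeed, transposing two possible values of the next draw couples the completed subsamples so that they differ by at most one exchange. The squares of these bounds sum to at most $512m$, and Azuma's inequality gives
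$$\mathbb P\big(\Phi(B)\le\tfrac12\mathbb E\Phi(B)\big)\le e^{-\kappa m}.$$

Finally, fix the subsamples and put $q=\Phi(B)^2/(Tm)$. Gaussian integration, the bound $\log(1+t)\ge\frac12\min\{t,1\}$ and the Cauchy–Schwarz inequality give
$$\mathbb E_g\exp\Big(-\frac{\|Bg+h\|_\rho^2}{2\tau^2}\Big)\le\prod_i\Big(1+\frac{s_i(B)^2}{\tau^2}\Big)^{-1/2}\le e^{-q/4}.$$
By Markov's inequality, $\|Bg+h\|_\rho^2\le\tau^2q/4$ has probability at most $e^{-q/8}$. Outside the preceding exceptional event $q\gtrsim m$, which finishes the proof. □

We apply lemma 3 to a random target
$$F=\sum_{i\le n}\theta_ig_ie_i,\qquad\sum_{i\le n}\theta_i^2/\Theta_{1/2}^2(\lambda_i)\le1/2,\tag{13}$$
where the $g_i$ are standard normal variables, independent of each other and of everything else. By Markov's inequality, $F\in W_\varphi$ with probability at least $1/2$. For data generated by $F$, put
$$\mathcal R(c,\boldsymbol\alpha)=\Big\|c_0F-\sum_{j=1}^lc_jf_{\nu_j}^{\alpha_j}\Big\|_\rho,\qquad c=(c_0,\dots,c_l).$$

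Suppose that $\theta_i\ge\theta>0$ for $i\le Tm$. Given the inputs, $F$ has the law of $\theta g+F'$, where $g$ is standard Gaussian in $V$ and $F'$ is an independent Gaussian vector. Since (1) is linear in the outputs, projection onto $V$ gives
$$\mathcal R(c,\boldsymbol\alpha)\ge\theta\,\Big\|\Big(c_0I-\sum_{j=1}^lc_jA_{\nu_j}^{\alpha_j}\Big)g+h\Big\|_\rho,\tag{14}$$
where $h$ does not depend on $g$. We may therefore use lemma 3 after conditioning on $F'$ and the noise.

**Lemma 4.** *Let $\mathcal A\subset[1/n,1]^l$, $l\le n$ and $0<\delta\le1$. Suppose that for all inputs satisfying (5), all $\boldsymbol\alpha\in\mathcal A$ and all $c$ with $\max_{0\le j\le l}|c_j|=1$,*
$$\mathbb P\big(\mathcal R(c,\boldsymbol\alpha)<\delta|c_0|+n^{-3}\ \big|\ x_1,\dots,x_n\big)\le2n^{-30l}.$$
*Then there is a nonrandom $f^\dagger\in W_\varphi$ for which, with probability at least $1-1/n$, the quantity (2) is at least $\delta$ for all $\boldsymbol\alpha\in\mathcal A$.*

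*Proof.* If $F\in W_\varphi$, the outputs are uniformly bounded. Then (1) gives $\|f_\nu^\alpha\|_\rho=O(n)$ and $\|\partial_\alpha f_\nu^\alpha\|_\rho=O(n^2)$. Hence $\mathcal R(c,\boldsymbol\alpha)-\delta|c_0|$ is $n^4$-Lipschitz for the maximum norm on the parameter set.

This set has an $n^{-7}$-net with at most $(3n^7)^{2l+1}\le n^{24l}$ points. A union bound over the net, together with (5), shows that the event
$$F\in W_\varphi\quad\text{and}\quad\mathcal R(c,\boldsymbol\alpha)<\delta|c_0|\ \text{ for some }(c,\boldsymbol\alpha)$$
has probability at most $2n^{-3}$. By homogeneity the normalization of $c$ can be dropped. By Fubini's theorem, some value $f^\dagger\in W_\varphi$ of $F$ has conditional failure probability at most $4n^{-3}$. Take $c_0=1$. □

**Proof of theorem 2.** In (13) take $\theta_i=\theta=\Theta_{1/2}(\lambda_{Tm})/\sqrt{2Tm}$ for $i\le Tm$, and $\theta_i=0$ otherwise. Concavity of $\varphi^2$ makes $\Theta_{1/2}(t)/t$ nonincreasing. Therefore
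$$\theta\sqrt m\gtrsim\Theta_{1/2}(\lambda_m)\gtrsim\lambda_m\gtrsim1/n.$$
If $\max_j|c_j|=1$, the number $\tau$ in lemma 3(ii) satisfies $\tau\ge|c_0|$ and $\tau\ge\eta\gtrsim1/n$. By (14) and lemma 3(ii),
$$\mathcal R(c,\boldsymbol\alpha)\gtrsim\Theta_{1/2}(\lambda_m)|c_0|+n^{-2}$$
except with probability $2e^{-\kappa'm}$, where $\kappa'$ is a small factor. For $30\,l\log n\le\kappa'm$, lemma 4 applies with $\mathcal A=\{(\alpha,\dots,\alpha):1/n\le\alpha\le1\}$. □

## 3. Allowing different sizes and regularization parameters

The algorithm of [6] is mainly intended for subsamples of different sizes, and it admits several regularization parameters. The approximants then have different means, and a signed combination can cancel their biases. The next theorem bounds what this can achieve. From here on $a\ge1$, so $\lesssim$ hides powers of $\log n$.

**Theorem 3.** *Assume (3) with $a\ge1$ and the Hölder case. There is a small factor $\kappa$ with the following property. Let $\nu_1,\dots,\nu_l$ be independent subsamples of sizes $m_1,\dots,m_l$, and put*
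$$M=\Big(\sum_{j=1}^lm_j^{\,p}\Big)^{1/p},\qquad p=2\sigma+2.$$
*If $l\le\kappa\min_jm_j$ and $M\le n^{1/(2\beta)}$, then there is a nonrandom $f^\dagger\in W_\varphi$ such that with probability at least $1-1/n$*
$$\inf_{\alpha_1,\dots,\alpha_l\in[1/n,1]}\ \inf_{c\in\mathbb R^l}\Big\|f^\dagger-\sum_{j=1}^lc_jf_{\nu_j}^{\alpha_j}\Big\|_\rho\ge\kappa M^{-\sigma}.$$

We first note the consequence for computational complexity. Under the stated restrictions on $l$ and $\alpha_j$, an aggregator that attains the rate $N_*^{-\sigma}$ on $W_\varphi$ must have $M\gtrsim N_*$. Since $p>3$, this implies
$$\sum_jm_j^r\ge M^r\gtrsim N_*^r,\qquad r=1,2,3.$$
Thus the operation counts $n\sum m_j$ for evaluating the kernel, $n\sum m_j^2$ for forming the systems and $\sum m_j^3$ for solving them are all, up to logarithms, at least those of one properly chosen approximant. No rule for selecting the coefficients or the regularization parameters can change this.

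**Proof of theorem 3.** In (13) take $\theta_i=\Theta_{1/2}(\lambda_i)/\sqrt{4i\log n}$. At every scale $m\le2n^{1/(2\beta)}$ we have $Tm\le n$, so (14) holds with $\theta\sqrt m\gtrsim m^{-\sigma}$. Fix $\boldsymbol\alpha$ and $c$ with $\max_j|c_j|=1$, and put
$$\eta_j=\eta_{m_j}(\alpha_j),\qquad Q^2=\sum_{j=1}^lc_j^2\eta_j^2m_j^{-2\sigma}.$$
We choose the scale according to the value of $Q$.

Suppose first that $Q\ge|c_0|M^{-\sigma}$. Divide the indices into the classes $m\le m_j<2m$, where $m=2^i\min_jm_j$. There are at most $2\log n$ nonempty classes, so one of them contributes at least $Q^2/(2\log n)$ to $Q^2$. We work at its scale $m$. We condition on the subsamples outside this class and include their operators in $B_0$. Within the class $\eta_m(\alpha_j)\ge\eta_j$, so $\tau\gtrsim m^\sigma Q$ in lemma 3(i). That lemma gives $\mathcal R(c,\boldsymbol\alpha)\gtrsim Q$.

Suppose now that $Q<|c_0|M^{-\sigma}$. We work at the scale $m=\lceil M\rceil$, where $\eta_m(\alpha_j)\le\eta_j$ for every $j$. Lemma 1 and the Cauchy–Schwarz inequality give
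$$\Big\|\sum_jc_jA_{\nu_j}^{\alpha_j}\Big\|_1\le4\sum_j|c_j|\eta_jm_j\le4Q\Big(\sum_jm_j^{2\sigma+2}\Big)^{1/2}=4QM^{\sigma+1}\le4m|c_0|.$$
Conditioning on all subsamples and using lemma 3(iii), we get $\mathcal R(c,\boldsymbol\alpha)\gtrsim|c_0|M^{-\sigma}$.

In both cases the exceptional probability is at most $2\exp(-\kappa'\min_jm_j)$. Since $\eta_j\gtrsim1/n$ and $M^{-\sigma}\ge1/n$, we obtain
$$\mathcal R(c,\boldsymbol\alpha)\gtrsim\max\{Q,|c_0|M^{-\sigma}\}\gtrsim|c_0|M^{-\sigma}+n^{-2}.$$
Lemma 4 with $\mathcal A=[1/n,1]^l$ completes the proof. □

## 4. An example attaining the bounds

Theorem 3 leaves room for a gain by a power of $l$, which theorem 2 excludes for identically distributed approximants. We now show that this gain occurs, and that a larger one is possible when a subsample is reused.

**Theorem 4.** *For every $\beta>1/2$ there are a compact set $X\subset\mathbb R$, a distribution $\rho_X$ and a continuous kernel that satisfy (3) with $a=2$ and have the following property. Consider the Hölder case. Let $N\le N_*$ be a power of two and $1\le m\le N$. There are aggregators $\tilde f$ that use, respectively,*

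*(a) $l\lesssim(N/m)^{2\sigma+2}$ subsamples, each with one regularization parameter,*

*(b) $l\lesssim(N/m)^{2\sigma}$ subsamples, each with $O(\log n)$ regularization parameters,*

*such that for every $f^\dagger\in W_\varphi$*
$$\|f^\dagger-\tilde f\|_\rho\lesssim N^{-\sigma}$$
*with probability at least $1-n^{-8}$, and also in root mean square. The subsamples are independent with sizes in $[m,2m]$, the parameters lie in $[1/n,1]$, and the coefficients are nonrandom and do not depend on $f^\dagger$.*

In (a) we have $M\lesssim N$, and the restriction on $l$ in theorem 3 holds once $m$ exceeds $N^{p/(p+1)}$ by a suitable power of $\log n$. So $p$ cannot be increased in theorem 3. Theorem 2 also applies to this kernel, which shows that the gain comes from varying the sizes and parameters.

The construction estimates what a subsample misses from what is gained by enlarging it, in the spirit of the Good–Turing method [4]. The required inverse probabilities are produced by a combination of Tikhonov filters.

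**Proof of theorem 4.** Put $\lambda_k=k^{-2\beta}$, $\gamma_i=\lambda_{2^i}$ and
$$h(t)=\sum_{i\ge0}\frac{w_i}{t+\gamma_i},\qquad w_i=d\,2^i(i+1)^2\gamma_i.$$
Splitting the sum at $2^i=k$ shows that $h(\lambda_k)$ lies between constant multiples of $k\log^2(k+2)$. We choose $d$ so that the numbers $\pi_k=1/h(\lambda_k)$ sum to one.

Let $X=\{0\}\cup\{1/k:k\ge1\}$ and $\rho_X(\{1/k\})=\pi_k$. Set $K(1/k,1/k)=\lambda_k/\pi_k$, and $K=0$ elsewhere. The kernel is continuous because $\lambda_k/\pi_k\to0$. Its eigenvalues are $\lambda_k$, with $e_k=\pi_k^{-1/2}1_{\{1/k\}}$. Hence (3) holds with $a=2$.

Write $N=2^J$ and $h_J(t)=\sum_{i\ge0}w_i/(t+\gamma_{\min\{i,J\}})$. Since $\sum_{i>J}w_i\lesssim N\lambda_N$,
$$h_J(0)\lesssim N,\qquad0\le h(t)-h_J(t)\lesssim N\lambda_N^2/t^2.\tag{15}$$
For $i\le J$ we have $\gamma_i-\gamma_{J+1}\ge\gamma_i/2$ and
$$\frac1{t+\gamma_i}=\frac1{\gamma_i-\gamma_{J+1}}\Big(1-\frac{t+\gamma_{J+1}}{t+\gamma_i}\Big).$$
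Substituting this into $h_J$ defines numbers $v_i$ such that
$$h_J(t)=\sum_{i=0}^{J+1}v_i\,\frac{t+\gamma_{J+1}}{t+\gamma_i},\qquad\sum_i|v_i|\le4h_J(0)\lesssim N.\tag{16}$$

Our aggregator is
$$\tilde f=\frac1q\sum_{j=0}^{q-1}\Big[f_{\nu_j}^{\gamma_{J+1}}+\frac1m\sum_{i=0}^{J+1}v_i\big(f_{\nu''_{ji}}^{\gamma_i}-f_{\nu'_{ji}}^{\gamma_i}\big)\Big],\tag{17}$$
where $|\nu_j|=m+\lfloor jm/q\rfloor$, $|\nu'_{ji}|=m$ and $|\nu''_{ji}|=2m$. In (a), all subsamples are independent and $q=\lceil(N/m)^{2\sigma+2}\rceil$. In (b), $\nu'_{ji}=\nu'_j$ and $\nu''_{ji}=\nu''_j$ do not depend on $i$, and $q=\lceil(N/m)^{2\sigma}\rceil$. All parameters lie in $[1/n,1]$ for large $n$, because $2\sigma+1>2\beta$.

Let $\hat\pi_k$ be the empirical frequency of $1/k$, and put $t_k=\lambda_k\hat\pi_k/\pi_k$. Let $\chi_\nu(k)$ be the indicator that $1/k$ occurs among the centres of $\nu$. Denote by $\hat f$ the full KRR solution with parameter $\gamma_{J+1}=\lambda_{2N}$. The Tikhonov functional decouples over the points of $X$, which gives
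$$f_\nu^{\gamma_i}(1/k)=\chi_\nu(k)\,\frac{t_k+\gamma_{J+1}}{t_k+\gamma_i}\,\hat f(1/k).$$
The factors multiplying $\hat f(1/k)$ lie in $[0,1]$. We have $\tilde f(1/k)=\zeta_k\hat f(1/k)$, where $\zeta_k$ is the combination (17) of these factors.

We claim that, except with probability $O(n^{-9})$,
$$|\zeta_k-1|\lesssim\delta_k:=(k'/N)^\sigma\quad\text{for all }k,\qquad k'=\min\{k,N\}.\tag{18}$$
Given (18), we write $\tilde f-f^\dagger=\zeta(\hat f-f^\dagger)+(\zeta-1)f^\dagger$. Theorem 1 and the source condition yield
$$\|\tilde f-f^\dagger\|_\rho\lesssim\|\hat f-f^\dagger\|_\rho+\sup_k\delta_kk^{-\sigma}\lesssim N^{-\sigma}.$$
The mean square bound follows because $\|\tilde f\|_\rho\lesssim nN$ always.

It remains to prove (18). Note that $N\le\sqrt n$. We use Bernstein's inequality for $k\le N$ and the Dvoretzky–Kiefer–Wolfowitz inequality for $k>N$. Except with probability $n^{-9}$, they give
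$$|\hat\pi_k/\pi_k-1|\lesssim\sqrt{N/n}\quad(k\le N),\qquad\hat\pi_k\lesssim1/N\quad(k>N).\tag{19}$$
Fix such data. Then $\hat\pi_k/\pi_k\in[1/2,2]$ for $k\le N$. Moreover, $\hat\pi_k\lesssim1/k'$ and $h_J(t_k)\lesssim k'$ for all $k$. Points that do not occur in the data have $k>N$ and $\zeta_k=0$, so they satisfy (18). At most $n$ points remain.

If $k<m/\log^4n$, a given subsample misses $1/k$ with probability at most $e^{-m\hat\pi_k}\le e^{-d'\log^2n}$, where $d'>0$. There are polynomially many subsamples. Hence, except with probability $n^{-9}$, all such points occur in all subsamples, and then $\zeta_k=1$.

For the other points $k'\gtrsim m$. Let $u_\mu$ be the probability that a subsample of size $\mu$ misses $1/k$, and put $\bar u=m^{-1}\sum_{\mu=m}^{2m-1}u_\mu$. Sampling without replacement gives $u_\mu-u_{\mu+1}=u_\mu n\hat\pi_k/(n-\mu)$. Therefore
$$\frac{u_m-u_{2m}}m=\bar u\,\hat\pi_k\,(1+O(m/n)).$$
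Also, $q^{-1}\sum_ju_{|\nu_j|}$ differs from $\bar u$ by at most $1/q$, since it is a Riemann sum of a monotone function with values in $[0,1]$. By (16) and (17),
$$\mathbb E\zeta_k=1+\bar u\big[\hat\pi_kh_J(t_k)(1+O(m/n))-1\big]+O(1/q).\tag{20}$$

For $k>N$ this gives $|\mathbb E\zeta_k-1|\lesssim1=\delta_k$. Now let $k\le N$. Since $h$ decreases and $th(t)$ increases, $\hat\pi_kh(t_k)$ lies between $1$ and $\hat\pi_k/\pi_k$. Thus (15), (19) and (20) give
$$|\mathbb E\zeta_k-1|\lesssim\sqrt{N/n}+(k/N)^{4\beta-1}+1/q\lesssim\delta_k.$$
In the last step we used $\sqrt{N/n}\le N^{-\sigma}$, $4\beta-1>\sigma$ and $1/q\le(m/N)^\sigma$.

Finally we bound the fluctuation of $\zeta_k$, with exceptional probability $n^{-10}$ for each $k$. In (a), the squared coefficients in (17) sum to $\lesssim N^2/(qm^2)\le(m/N)^{2\sigma}$. Hoeffding's inequality gives $|\zeta_k-\mathbb E\zeta_k|\lesssim\delta_k$.

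In (b), $\zeta_k$ is the average of the $q$ independent variables
$$\chi_{\nu_j}(k)+m^{-1}h_J(t_k)\big(\chi_{\nu''_j}(k)-\chi_{\nu'_j}(k)\big).$$
Each has modulus $\lesssim k'/m$ and variance $\lesssim1+(k'/m)^2m\hat\pi_k\lesssim k'/m$. Since $2\sigma>1$ and $k'\gtrsim m$, we have $k'/(mq)\lesssim\delta_k^2$. Bernstein's inequality gives $|\zeta_k-\mathbb E\zeta_k|\lesssim\delta_k$, and (18) is proved. □

The exponent in part (b) is also optimal for coefficients fixed in advance. This follows from an elementary extension of the bias–variance splitting used in [13], which does not need (3).

**Theorem 5.** *Let $K$ be any bounded continuous kernel, and let $\nu_1,\dots,\nu_l$ be independent subsamples of sizes at most $m\le n$. Let each $f_j\in\mathcal H_{\nu_j}$ be a measurable function of $\mathbf z$ and $\nu_j$ alone. Then for some $f^\dagger\in W_\varphi$*
$$\mathbb E\Big\|f^\dagger-\sum_{j=1}^lf_j\Big\|_\rho^2\ge\frac{\Theta_{1/2}^2(\lambda_{2m})}{2(l+1)}.$$

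*Proof.* Fix $\mathbf z$, and let $\nu$ be a subsample of size $m$. The formula $[f]^2=\mathbb E\operatorname{dist}_\rho^2(f,\mathcal H_\nu)$ defines a seminorm with $[f]\le\|f\|_\rho$. Since $|\nu_j|\le m$ and $f_j\in\mathcal H_{\nu_j}$, we have $[\mathbb Ef_j]^2\le\mathbb E\|f_j-\mathbb Ef_j\|_\rho^2$. By the triangle inequality and independence,
$$\frac{[f^\dagger]^2}{l+1}\le\Big\|f^\dagger-\sum_j\mathbb Ef_j\Big\|_\rho^2+\sum_j\mathbb E\|f_j-\mathbb Ef_j\|_\rho^2=\mathbb E\Big\|f^\dagger-\sum_jf_j\Big\|_\rho^2.$$

Now average over $\mathbf z$. The law of $\mathcal H_\nu$ does not depend on the target, and $\sum_{i\le2m}\operatorname{dist}_\rho^2(e_i,\mathcal H_\nu)\ge m$. Hence $\mathbb E\operatorname{dist}_\rho^2(e_i,\mathcal H_\nu)\ge1/2$ for some $i\le2m$. Take $f^\dagger=\Theta_{1/2}(\lambda_i)e_i$. □

Under (3), a scheme of this kind with sizes in $[m,2m]$ needs $l\gtrsim(N/m)^{2\sigma}$ to reach the accuracy $N^{-\sigma}$, where $N\ge m$. Its nominal cost satisfies
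$$nlm^2\gtrsim nN^2(N/m)^{2\sigma-2},$$
and theorem 4(b) attains this order. It can therefore fall polynomially below the cost $nN^2$ of one approximant exactly when $\sigma<1$, that is, when $s<(1-\beta)/(2\beta)$. The same threshold delimits the regularity range in condition (15) of [6].

The kernel of theorem 4 is diagonal, so it establishes the sharpness of the exponents and is not a proposal for practice. We do not know whether these exponents are attained for Sobolev kernels, or whether theorem 5 extends to coefficients chosen after seeing all subsamples. Within the range of theorems 2 and 3, aggregation can serve to choose among subsampling sizes, but up to logarithms it cannot reduce the worst-case cost below that of one well chosen subsample.
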